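# Persistence Knot Vectors: A Bijective Vector Representation of Augmented Persistence Diagrams with Nearly Optimal Bottleneck Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from persistence diagrams (PDs) usually requires turning them into vectors. Averaging, fitting or generating PDs also requires turning vectors back into diagrams. We determine, up to logarithmic factors, the cost of doing both stably in the bottleneck distance. Consider augmented PDs with exactly $n$ points, where pairs of zero persistence are kept and points are matched only to points. We construct a piecewise linear bijection from these diagrams onto a half-space of $\mathbb R^{2n}$, with distortion $O(n\log^4 n)$ for the maximum norm. The length $2n$ is minimal, and every representation with convex image has distortion at least $n/5$, whatever its length and norm. For ordinary PDs with at most $n$ points in a bounded window, we obtain a stable vector of length $2n$. Its decoder is $1/2$-Hölder everywhere and has a linear error bound at diagrams whose persistences are bounded below.

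## 1. Introduction

A persistence diagram is an unordered collection of points, while most learning tools work in a vector space. The persistence B-spline grid (Anonymous, n.d.) bridges the two by fitting a spline surface to a diagram and keeping its control points. Its authors aim for a vector that has fixed length, is cheap to compute, is stable even for the bottleneck distance, and can be inverted. Their inversion recovers the fitted surface.

We ask for the diagram itself. If the codes form a convex set and each one determines a diagram stably, then linear operations such as averaging and spline fitting become operations on diagrams. The question is how long such a vector must be and how much it must distort distances.

**Related Work.** Landscapes (Bubenik, 2015), scale-space kernels (Reininghaus et al., 2015) and persistence images (Adams et al., 2017) were designed for the forward direction. An average of their outputs is generally not the output of any diagram. Di Fabio & Ferri (2015) use the coefficients of a complex polynomial whose roots come from the diagram. Coefficients parametrize planar multisets bijectively, but $z^n-\varepsilon$ shows that the inverse is no better than $1/n$-Hölder.

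Tropical coordinates (Kališnik, 2019) separate diagrams, and Kubo (2026) proves that quadratically many of them are bi-Lipschitz on planar multisets. Dym et al. (2025) obtain bi-Lipschitz maps of length $4n-2$ for planar multisets. With length linear in $n$ up to logarithms, they obtain distortion $O(n^2)$ for the Euclidean matching distance. These results do not provide a convex image. Lange (2013, Corollary C) implies that $(\mathbb R^2)^n/S_n$ is bi-Lipschitz homeomorphic to $\mathbb R^{2n}$, but gives no estimate of the distortion. When points may be matched to the diagonal, no finite-dimensional bi-Lipschitz representation exists (Carrière & Bauer, 2019).

Our construction borrows two ideas. The rule by which odd clusters cancel in Section 3.1 is a continuous form of the elimination procedure for box-ball systems; see Inoue et al. (2012), and Armendáriz et al. (2026) for a continuous soliton decomposition. The transform in Section 3.2 is a variant of the morphological Haar wavelet (Heijmans & Goutsias, 2000). What we add is a hierarchical motion of the cancelled knots, which joins these two ideas with only logarithmic losses.

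**Our Contribution.** We introduce the *persistence knot vector*. On augmented PDs with $n$ points, it is

- a bijection onto a half-space of the least possible dimension, $2n$,
- stable for the bottleneck distance, with constant $O(\log^2 n)$ in the maximum norm,
- stably invertible, with constant $O(n\log^2 n)$,
- optimal in distortion up to a factor $O(\log^4 n)$ among all representations with convex image,
- and computable in both directions with $O(n^2)$ arithmetic operations.

## 2. Background

A point $(x,y)$ of a PD has birth $x$, death $y$ and persistence $y-x$. We consider only finite deaths. The persistence algorithm also produces pairs with $x=y$. Ordinary PDs discard these pairs, and *augmented* PDs keep them (see, e.g., Giunti & Munch, 2026). On a fixed complex, all augmented PDs of a given degree have the same number of points.

**Definition 2.1** *Let $\mathcal A_n$ be the set of multisets of $n$ points in $\mathbb R^2$, with the distance*
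$$\widehat W_\infty(D,D')=\min_{\pi\in S_n}\max_i\|z_i-z'_{\pi(i)}\|_\infty .$$
*The augmented PDs form the subset $\mathcal A_n^+$ in which every point has $y\ge x$.*

*Let $\mathcal D_n$ be the set of ordinary PDs with at most $n$ points in the window $0\le x<y\le1$. It carries the usual bottleneck distance $W_\infty$, in which a point may stay unmatched at the cost of half its persistence.*

The *distortion* of an injective map is its Lipschitz constant times that of its inverse. Throughout,
$$H=\lceil\log_2 n\rceil+1,\qquad \kappa=\frac1{4H},\qquad t_+=\max(t,0).$$

## 3. Method and Algorithm

We let $2n+1$ knots move on a line and merge until one cluster remains. The $2n$ merging times determine both a diagram and a vector. The persistence knot vector is the resulting correspondence.

### 3.1. Construction of the Knot Flow

**Blocks.** Number the knots $0,\dots,2n$. *Gap* $k$ lies between knots $k-1$ and $k$. A *block* $[u,v]$ consists of the gaps $u+1,\dots,v$, and its interior consists of the knots strictly between $u$ and $v$.

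The blocks form a binary tree with root $[0,2n]$. A block with more than two gaps is split at the knot $u+2\lfloor (v-u)/4\rfloor$. A block with two gaps is split at its middle knot. Single gaps are the leaves.

Each knot $0<j<2n$ splits exactly one block $Q_j$ and is called its *pivot*. The depth $\operatorname{dep}(j)\le H$ is the number of blocks containing $Q_j$, itself included. Knots $0$ and $2n$ have depth $0$.

**States.** A *state* is a set $A$ of *open* gaps. The other gaps are closed and glue the knots into *clusters*. We use the following terms.

- A cluster is *odd* or *even* according to its number of knots. Its *leader* is its knot of least depth, taken to be $0$ if $A=\emptyset$.
- A block is *mixed* if it has open gaps of both even and odd index, and *pure* otherwise. It is *empty* if it has no open gap.
- A knot $j$ is *active* if $j\in\{0,2n\}$ or $Q_j$ is mixed.

**Velocities.** Let $N(C)$ be the number of odd clusters to the right of $C$ minus the number to its left. All knots of a cluster $C$ share one velocity. If its leader $j$ is active, this velocity is
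$$V=N(C)+\varepsilon(C).\tag{1}$$
Here $\varepsilon(C)=0$ if $C$ is odd or $j\in\{0,2n\}$. Otherwise, with $L,R$ the left and right children of $Q_j$,
$$\varepsilon(C)=\kappa\operatorname{dep}(j)\,\big(\mathbf 1[R\text{ is pure}]-\mathbf 1[L\text{ is pure}]\big).$$
If $j$ is inactive, $V$ is the mean of the velocities of the two endpoints of $Q_j$. This is a recursion on depth.

The *rate* of a block is $\rho_A([u,v])=V_u-V_v$.

For $a\in\mathbb R^{2n}$, let $A_t=\{k:a_k>t\}$, so that gap $k$ closes at time $a_k$. Define the knot positions and block lengths by
$$X_j(t)=-\int_t^\infty V_j(A_{t'})\,dt',\qquad g_Q(t)=\int_t^\infty\rho_{A_{t'}}(Q)\,dt'.\tag{2}$$
Thus $g_{[u,v]}=X_v-X_u$.

**Definition 3.1 (Diagram of a Flow)** *Close the gaps one at a time in the order of $a$. Whenever gap $k$ joins two odd clusters, record the point*
$$(x,\;x+2ns),\qquad x=X_k(a_k),\quad s=a_k .$$
*We call such a closing an event. The multiset of recorded points is $\Gamma(a)$.*

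The number of odd clusters falls from $2n+1$ to $1$, so there are $n$ events. The order within a tie is irrelevant: a cluster formed at one instant from $m$ odd clusters, and any number of even ones, records $\lfloor m/2\rfloor$ copies of the same point.

### 3.2. Control Points and Algorithm

We also measure lengths with normalized rates $w_A$. An empty block has $w_A=0$, and a nonempty maximal pure block has $w_A=1$. A pure block divides its value equally among its nonempty children. The value of a mixed block is the sum over its children. Put
$$c_Q(t)=\int_t^\infty w_{A_{t'}}(Q)\,dt'.$$
Let $\tau_Q$ be the time at which $Q$ becomes pure, with $\tau_Q=-\infty$ for leaves.

**Definition 3.2 (Control Points & Persistence Knot Vector)** *The control point $P_Q=(P_Q^0,P_Q^1)$ of a non-leaf block is*
$$P_Q^\sigma=\tau_Q+\sum_{k\in Q,\ k\equiv\sigma\ (\mathrm{mod}\ 2)}c_k(\tau_Q).\tag{3}$$
*Each of the $n-1$ blocks with more than two gaps has a detail $\Delta_Q=P_L-P_R\in\mathbb R^2$, where $L,R$ are its children. Set*
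$$Y(a)=\Big(\min_k a_k,\ \ P^0_{\rm root}-P^1_{\rm root},\ \ (\Delta_Q)_Q\Big)\in\mathbb R^{2n}.$$
*The persistence knot vector of $D\in\mathcal A_n$ is $\Phi(D)=Y(\Gamma^{-1}(D))$.*

Section 4 shows that $\Gamma$ and $Y$ are bijections. Control points are recovered from details by
$$P_L^\sigma=\min\Big\{P_Q^\sigma,\ \ P_Q^\sigma+\Delta_Q^\sigma,\ \ \tfrac12\big(P_Q^0+P_Q^1+\Delta_Q^\sigma\big)\Big\},\tag{4}$$
and by the same formula with $-\Delta_Q$ for $P_R$.

**Algorithm 1** Encoding and decoding

*Encode* $D=\{(x_i,y_i)\}$:

1. Put $s_i=(y_i-x_i)/(2n)$ and choose $t_0<\min_i s_i$.
2. Start with one particle at $0$ and run time backward to $t_0$. At time $s_i$, insert two particles at $x_i$. Among $2m+1$ particles, the $l$-th from the left has velocity $2m+2-2l$.
3. Take the spacings at time $t_0$ as the lengths $g_k$. Decrease them at the rates $\rho_A(k)$, where $A=\{k:g_k>0\}$, and record their vanishing times $a_k$.
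4. Output $Y(a)$.

*Decode* $\xi\in\mathbb R^{2n}$:

1. Start with $P_{\rm root}=(\xi_2,0)$ and descend the tree by (4). Add one constant to all coordinates so that their minimum over two-gap blocks is $\xi_1$.
2. Choose $t_0<\xi_1$. Put $c_k=P_Q^{k\bmod 2}-t_0$, where $Q$ is the two-gap block containing $k$.
3. Decrease these lengths at the rates $w_A(k)$, where $A=\{k:c_k>0\}$, and record their vanishing times $a_k$.
4. Output $\Gamma(a)$.

Each simulation has at most $2n$ stages, and a stage takes $O(n)$ operations.

For example, take $n=2$ and $a=(1,3,2,4)$. Then $\Gamma(a)=\{(-5,-1),(-\frac32,\frac{13}2)\}$. The control points are $P_{[0,2]}=(\frac52,1)$, $P_{[2,4]}=(\frac72,2)$ and $P_{\rm root}=(4,2)$, so $Y(a)=(1,2,-1,-1)$.

## 4. Stability

The correction $\varepsilon$ in (1) is chosen so that every nonempty maximal pure block shrinks at a controlled rate.

**Lemma 4.1** *In any state, a nonempty maximal pure block $M$ satisfies $\kappa\le\rho_A(M)\le3$. Every block $Q\subseteq M$ satisfies $\rho_A(Q)=\rho_A(M)\,w_A(Q)$.*

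In particular, open gaps shrink strictly. This makes both halves of the construction invertible.

**Lemma 4.2** *The map $\Gamma:\mathbb R^{2n}\to\mathcal A_n$ is a bijection. The least persistence in $\Gamma(a)$ is $2n\min_k a_k$.*

**Lemma 4.3** *The map $Y:\mathbb R^{2n}\to\mathbb R^{2n}$ is a bijection. Every $P_Q^\sigma$ is a $3H$-Lipschitz function of $Y$ in the maximum norm.*

A *chamber* is the closed cone of vectors $a$ compatible with a fixed order of the gaps. On a chamber, the same gaps produce the events. The list $z(a)\in(\mathbb R^2)^n$ of recorded points is then linear in $a$, and so are the list $P(a)$ of control points and the vector $Y(a)$. The main estimate compares these linear maps.

**Lemma 4.4** *If $a,a'$ lie in one chamber, then*
$$\|P(a)-P(a')\|_\infty\le2800H^2\,\|z(a)-z(a')\|_\infty,$$
$$\|z(a)-z(a')\|_\infty\le42nH\,\|P(a)-P(a')\|_\infty .$$

These estimates extend across chambers.

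**Theorem 4.1 (Two-sided Stability)** *For every $n\ge1$, the map $\Phi$ is a piecewise linear bijection from $\mathcal A_n$ onto $\mathbb R^{2n}$. It maps $\mathcal A_n^+$ onto $[0,\infty)\times\mathbb R^{2n-1}$. For all $D,D'\in\mathcal A_n$,*
$$\frac{\|\Phi(D)-\Phi(D')\|_\infty}{5600H^2}\ \le\ \widehat W_\infty(D,D')\ \le\ 126\,nH^2\,\|\Phi(D)-\Phi(D')\|_\infty .$$

No separation or boundedness of the points is assumed. The numerical constants have not been optimized. All proofs are in the supplement following the references.

## 5. Optimality and Applications

### 5.1. Length and Distortion

Each space in Definition 2.1 contains an open subset of $\mathbb R^{2n}$. By invariance of domain, no shorter vector can be both continuous and injective. Longer vectors cannot remove the factor $n$ in the distortion.

**Theorem 5.1 (Lower Bound)** *Let $\mathcal X$ be $\mathcal A_n$, $\mathcal A_n^+$ or $\mathcal D_n$, with its distance $W$. Let $E$ be an $\alpha$-Lipschitz map from $\mathcal X$ to any normed space. Let $R$ be a continuous map from the convex hull of $E(\mathcal X)$ to $\mathcal X$. Suppose that*
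$$W(R(\xi),D)\le\beta\,\|\xi-E(D)\|$$
*for all $\xi$ and all $D$ whose points have persistence at least $1/4$. Then $\alpha\beta\ge n/5$.*

Hence the least distortion of a map from $\mathcal A_n^+$ onto a convex subset of a normed space lies between $n/5$ and $O(n\log^4 n)$.

### 5.2. Filtrations and Ordinary Diagrams

For data on a fixed complex, such as images of a given size, both the vector and its decoding are Lipschitz.

**Corollary 5.1** *Fix a finite simplicial complex, a field and a degree $q$ with $n=\operatorname{rank}\partial_{q+1}\ge1$. Let $D(f)$ be the augmented PD of the finite pairs of a filtration $f$. Then*
$$\|\Phi(D(f))-\Phi(D(f'))\|_\infty\le5600H^2\|f-f'\|_\infty .$$
*The ordinary PD of finite pairs is a $126nH^2$-Lipschitz function of this vector.*

When only an ordinary diagram is available, the obstruction of Carrière & Bauer forces a loss near the diagonal.

**Corollary 5.2** *There are maps $E:\mathcal D_n\to\mathbb R^{2n}$ and $R:\mathbb R^{2n}\to\mathcal D_n$ with $R\circ E=\mathrm{id}$ such that, for an absolute constant $C$,*
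$$\|E(D)-E(D')\|_\infty\le CH^2\,W_\infty(D,D'),$$
$$W_\infty(R(\xi),R(\xi'))^2\le CnH^2\|\xi-\xi'\|_\infty .$$
*If every point of $D$ has persistence at least $\theta\in(0,1]$, then for all $\xi$,*
$$W_\infty(R(\xi),D)\le CnH^2\theta^{-1}\|\xi-E(D)\|_\infty .$$

For fixed $\theta\le1/4$, Theorem 5.1 shows that the product of the first and last constants is optimal in $n$ up to logarithmic factors.

## 6. Conclusion

Augmented PDs with $n$ points can be identified with a half-space of $\mathbb R^{2n}$, and the optimal bottleneck distortion of such an identification is $n^{1+o(1)}$. Every convex combination of persistence knot vectors decodes to a unique diagram. In particular, a B-spline curve can have diagrams as its control points, and it then depends on them in a Lipschitz way. We do not determine whether the logarithmic factors are necessary, or the optimal distortion for the $p$-Wasserstein distances with $p<\infty$. We have not tested the representation experimentally.

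## References

Adams, H., et al. Persistence images: A stable vector representation of persistent homology. *JMLR*, 18, 2017.

Anonymous. Persistence B-spline grids: A stable vector representation of persistence diagrams based on LSPIA. Manuscript submitted to ICML, n.d.

Armendáriz, I., Blanc, P., Ferrari, P. A., and Gabrielli, D. Slot decomposition of continuous box-ball systems. arXiv:2606.20948, 2026.

Bubenik, P. Statistical topological data analysis using persistence landscapes. *JMLR*, 16:77–102, 2015.

Carrière, M. and Bauer, U. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. In *SoCG*, 2019.

Cohen-Steiner, D., Edelsbrunner, H., and Morozov, D. Vines and vineyards by updating persistence in linear time. In *SoCG*, 2006.

Di Fabio, B. and Ferri, M. Comparing persistence diagrams through complex vectors. In *ICIAP*, 2015.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D., and Balan, R. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

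Giunti, B. and Munch, E. Canopies: A generalization of vines and vineyards for parameterized persistence. arXiv:2606.23859, 2026.

Heijmans, H. and Goutsias, J. Nonlinear multiresolution signal decomposition schemes II: Morphological wavelets. *IEEE Trans. Image Processing*, 9, 2000.

Inoue, R., Kuniba, A., and Takagi, T. Integrable structure of box-ball systems: crystal, Bethe ansatz, ultradiscretization and tropical geometry. *J. Phys. A*, 45, 2012.

Kališnik, S. Tropical coordinates on the space of persistence barcodes. *Found. Comput. Math.*, 19, 2019.

Kubo, S. Stable complete coordinates for multisets of points via basic $r$-symmetric tropical polynomials. arXiv:2606.30184, 2026.

Lange, C. When is the underlying space of an orbifold a manifold? arXiv:1307.4875, 2013.

Reininghaus, J., Huber, S., Bauer, U., and Kwitt, R. A stable multi-scale kernel for topological machine learning. In *CVPR*, 2015.

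## Supplement: Proofs

### A. Proof of Lemma 4.1

We use three elementary facts.

**(F1)** The endpoints of a block are $0$, $2n$, or pivots of strictly larger blocks. If a cluster avoids $0$ and $2n$, the smallest block containing it in its interior has its pivot in the cluster. That pivot is the leader.

**(F2)** The cluster between consecutive open gaps $k<k'$ has $k'-k$ knots. Hence a block is mixed exactly when an odd cluster lies in its interior.

**(F3)** If $C$ is to the left of $C'$, then $N(C)-N(C')$ equals the number of odd clusters among $C,C'$ plus twice the number strictly between them.

By (F1), the endpoints of mixed blocks and of maximal pure blocks are active. By (F1) and (F2), a cluster that is odd or contains an active knot has an active leader. Note also that $|\varepsilon|\le1/4$.

Let $M=[u,v]$ be nonempty and maximal pure, and let $C_u,C_v$ be the clusters of its endpoints. All clusters between them are even, so
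$$\rho_A(M)=\mathbf 1[C_u\text{ odd}]+\mathbf 1[C_v\text{ odd}]+\varepsilon(C_u)-\varepsilon(C_v).\tag{5}$$
This is at most $3$. If either cluster is odd, it is at least $3/4$.

Suppose both are even. Then $M$ is not the root, because the total number of knots is odd. By symmetry, assume that $M$ is the left child of $Q_v$, which is mixed. The right child is nonempty, so $v$ leads $C_v$. The right child is also mixed: otherwise, since $C_v$ is even, all open gaps of $Q_v$ would have one parity. Therefore $\varepsilon(C_v)=-\kappa\operatorname{dep}(v)$. The leader of $C_u$ has smaller depth than $v$, so (5) is at least $\kappa$.

Finally, consider a pure block. If both children are nonempty, its pivot is an inactive leader, and the mean rule gives each child half of the rate. If only one child is nonempty, it receives the whole rate. This is the rule defining $w_A$. ∎

We record one consequence. A cluster $C$ with an inactive leader lies inside a maximal pure block, and its velocity lies between those of the endpoints. Hence $|V-N(C)|\le5/4$ for every cluster. Closing one gap changes the value of $N$ at any knot by at most $2$. Therefore:

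**(F4)** Closing one gap changes each knot velocity by at most $5$.

### B. Proofs of Lemmas 4.2 and 4.3

Both $\rho_A(k)$ and $w_A(k)$ are positive for $k\in A$ and zero otherwise. For any rates $r_A$ with this property, we have:

**(F5)** The map $a\mapsto\int_{t_0}^\infty r_{A_t}\,dt$ is a bijection from $(t_0,\infty)^{2n}$ onto $(0,\infty)^{2n}$.

Indeed, the vector $\int_t^\infty r_{A_{t'}}\,dt'$ has support $A_t$, so its current value determines its derivative. Conversely, start from any positive vector and decrease it at the rates given by its current support. It reaches zero in at most $2n$ stages, and its vanishing times are the unique preimage.

**Proof of Lemma 4.2.** The first closing joins two single knots and is an event. This gives the formula for the least persistence.

Let $Z(t)$ be the set of positions of the odd clusters. By (1), it obeys the following forward rule. Among $2m+1$ particles, the $l$-th moves with velocity $2m+2-2l$. When $r$ particles meet, $r\bmod2$ of them remain and $\lfloor r/2\rfloor$ events are recorded. For large $t$, we have $Z(t)=\{0\}$.

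Reading this rule backward is step 2 of the encoder. Thus $\Gamma(a)$ determines $Z(t_0)$ for $t_0<\min_k a_k$. At that time $Z(t_0)$ is the set of all knot positions, so (F5) determines $a$. Hence $\Gamma$ is injective.

Now let $D$ be arbitrary and perform step 2. Velocities strictly decrease with rank, so particles separate immediately as time runs backward. The resulting motion therefore obeys the forward rule and records exactly $D$. Its spacings at $t_0$ are positive, and by (F5) they are the gap lengths of some $a$.

The odd clusters of this $a$ obey the same deterministic rule, from the same initial positions up to a translation. Both motions end at $0$, so the translation is zero. Hence $\Gamma(a)=D$. ∎

**Proof of Lemma 4.3.** Let $Q$ be a two-gap block. Before $\tau_Q$, each of its gaps is a nonempty maximal pure block. Hence
$$c_k(t)=P_Q^{k\bmod2}-t\qquad(k\in Q,\ t\le\tau_Q).\tag{6}$$
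By (F5), the map from $a$ to the control points of the two-gap blocks is a bijection of $(t_0,\infty)^{2n}$ onto itself, for every $t_0$. It is therefore a bijection of $\mathbb R^{2n}$ that preserves the minimum coordinate.

Let $S$ be a non-leaf child of $Q$. It is maximal pure during $[\tau_S,\tau_Q)$, so
$$\sum_{k\in S,\ k\equiv\sigma}c_k(t)=(P_S^\sigma-t)_+\qquad(\tau_S\le t\le\tau_Q).\tag{7}$$
The same holds for the root, with $+\infty$ in place of $\tau_Q$. It follows that for all $t\le\tau_Q$, the block $S$ has an open gap of parity $\sigma$ exactly when $t<P_S^\sigma$.

Now let $Q$ have non-leaf children $L,R$, and put $m^\sigma=\max(P_L^\sigma,P_R^\sigma)$. The last observation gives $\tau_Q=\min(m^0,m^1)$. By (3) and (7),
$$\begin{aligned}P_Q^\sigma&=\tau_Q+(P_L^\sigma-\tau_Q)_++(P_R^\sigma-\tau_Q)_+\\&=m^\sigma+\big(m^\sigma-m^{1-\sigma}-|\Delta_Q^\sigma|\big)_+ .\end{aligned}$$
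For fixed $\Delta_Q$, this map keeps the smaller coordinate of $m$ and applies an increasing bijection of $[\tau_Q,\infty)$ to the larger one. It is a bijection of $\mathbb R^2$, with inverse
$$m^\sigma=\min\big\{P_Q^\sigma,\ \tfrac12(P_Q^0+P_Q^1+|\Delta_Q^\sigma|)\big\}.$$
A pair of numbers corresponds bijectively to its maximum and its difference. So $(P_L,P_R)\mapsto(P_Q,\Delta_Q)$ is a bijection of $\mathbb R^4$. Substituting into $P_L^\sigma=m^\sigma+\min(0,\Delta_Q^\sigma)$ gives (4).

Applying this at every block shows that $a$ corresponds bijectively to $P_{\rm root}$ together with the details. Formula (4) commutes with adding one constant to all control coordinates. We may therefore replace $P_{\rm root}$ by the first two entries of $Y$, as in step 1 of the decoder. Hence $Y$ is a bijection.

Suppose $Y$ changes by at most $1$. The provisional root $(\xi_2,0)$ changes by at most $1$, and each use of (4) adds at most $1$. So provisional control points change by at most $H$, and the added constant changes by at most $H+1$. The total is at most $3H$. ∎

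### C. Proof of Lemma 4.4

By linearity, it suffices to compare derivatives at an interior point $a$ of the chamber, in an arbitrary direction $\dot a$. The gaps then close one at a time.

For a function $F$ among $X_j,g_Q,c_Q$, write $F'$ for its slope in $t$. Write $\dot F(t)$ for its derivative in the direction $\dot a$ at fixed $t$. Both are constant between closings. Differentiating $F(a_k)$ from either side gives
$$\big(F(a_k)\big)^{\boldsymbol\cdot}=\dot F(a_k-)+F'(a_k-)\,\dot a_k=\dot F(a_k+)+F'(a_k+)\,\dot a_k.\tag{8}$$
So the jump of $\dot F$ at $a_k$ has size $|\dot a_k|$ times the jump of the slope. For $f\in\{g,c\}$, put
$$\|f\|_Q=\sup_{t>\tau_Q}|\dot f_Q(t)|,$$
where closing times are excluded from the supremum.

Call a closing *major* if it empties a maximal pure block.

**Claim 1.** *A closing that is not major changes neither the set of pure blocks nor the velocity of any active knot. Every event is major. For a non-leaf block $Q$, the closing at $\tau_Q$ is major and involves an odd cluster.*

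*Proof.* Suppose gap $k$ closes while its maximal pure block $M$ keeps another open gap, necessarily of the same parity. Any mixed block containing $k$ contains $M$, so it stays mixed.

One of the two joined clusters lies in the interior of $M$. It is even and consists of inactive knots. If the other cluster contains an active knot, it contains an endpoint of $M$, so its leader, its parity and its value of $N$ are unchanged. No other cluster changes its value of $N$. Hence (1) is unchanged for active knots, and the closing is not an event.

Finally, joining two even clusters leaves all odd clusters intact. By (F2), it cannot make a block pure. ∎

At a major closing, both joined clusters contain active knots. Applying (8) to $g_k(a_k)=0$ gives
$$\dot a_k=\frac{\dot X_k(a_k-)-\dot X_{k-1}(a_k-)}{\rho},\tag{9}$$
where $\rho\ge\kappa$ by Lemma 4.1. If one of the clusters is odd, then $\rho\ge3/4$ by (5).

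**Claim 2.** *Let $S$ be a child of $Q$, let $f\in\{g,c\}$, and let $t>\tau_Q$. If a child of $Q$ is empty at $\tau_Q$, then $|\dot f_S(t)|\le\|f\|_Q$. Otherwise put $\gamma_f=|f_L(\tau_Q)-f_R(\tau_Q)|$. Then*
$$|\dot f_S(t)|\le\max\big(\|f\|_Q,\ |\dot\gamma_f|\big),\tag{10}$$
$$|\dot\gamma_c|\le\|c\|_Q+\kappa^{-1}\big(|\dot\gamma_g|+\|g\|_Q\big),\qquad|\dot\gamma_g|\le\|g\|_Q+3\big(|\dot\gamma_c|+\|c\|_Q\big).\tag{11}$$

*Proof.* In the first case, $f_S$ is $0$ or $f_Q$. In the second, let $T$ be the time when the first child becomes empty. The children shrink at equal rates during $(\tau_Q,T)$, so $\gamma_f=f_Q(T)$. Before $T$ we have $f_S=(f_Q\pm\gamma_f)/2$, and afterwards $f_S$ is $0$ or $f_Q$. This proves (10).

By Lemma 4.1, $g_Q'(T-)=r\,c_Q'(T-)$ for some $r\in[\kappa,3]$. So (8) gives
$$\dot\gamma_g-\dot g_Q(T-)=r\big(\dot\gamma_c-\dot c_Q(T-)\big),$$
which proves (11). ∎

#### From the diagram to the control points

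Assume $\|\dot z\|_\infty\le1$. Every event then has $|\dot x|\le1$ and $|\dot s|\le1/n$.

*Step 1: active knots.* Let $B$ be the maximum of $|\dot X_j(t)|$ over all times $t$ and all knots $j$ active at $t$. It is finite. Claim 1 and (9) give $|\dot\tau_Q|\le8B/3$.

Follow an odd cluster forward in time until its own event, or forever if it has none. Its velocity changes only at other events, each time by $2$. These jumps change $\dot X$ by at most $2n\cdot n^{-1}=2$ in total. Just before its own event, (8) and $|V|\le2n$ give $|\dot X|\le3$. If it has no event, then eventually $\dot X=0$. So odd clusters satisfy $|\dot X|\le5$.

Now take an even cluster with active leader $j$ at time $t$, and follow it backward. The knot $j$ remains an active leader. Its cluster last became even at an event time $s$. Just after $s$ we again have $|V_j|\le2n$, so $|\dot X_j(s+)|\le3$.

During $(s,t)$, the term $N$ in (1) changes only at events, and these contribute at most $2$. The term $\varepsilon$ changes only when a child of $Q_j$ becomes pure. This happens at most once, since two pure children separated by an even cluster would make $Q_j$ pure. That change contributes at most $\frac14\cdot\frac83B$.

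Hence $B\le5+\frac23B$. Together with (9), this gives
$$B\le15,\qquad|\dot\tau_Q|\le40,\qquad|\dot a_k|\le120H\ \text{ for major closings}.\tag{12}$$

*Step 2: lengths.* Let $Q=[u,v]$ have pivot $j$, with both children nonempty at $\tau_Q$. Then $\gamma_g=\pm(X_u+X_v-2X_j)(\tau_Q)$. Just before $\tau_Q$, these three knots are active and $Q$ has at most two interior odd clusters. By (F3),
$$|V_u+V_v-2V_j|\le V_u-V_v\le7 .$$
So (8) and (12) give $|\dot\gamma_g|\le60+280=340$.

While a block $S$ is maximal pure, its endpoints are active and $|\dot g_S|\le30$. Claim 2 and induction from the root now give $\|g\|_S\le340$ for all $S$.

*Step 3: normalized lengths.* Let $S$ be a child of $Q$. For $t>\tau_Q$, Claim 2 gives $|\dot c_S(t)|\le\|c\|_Q+2720H$.

On $(\tau_S,\tau_Q)$, the function $c_S$ has slope $-1$ until $S$ becomes empty. If this happens by time $\tau_Q$, then $\dot c_S(t)$ is either $0$ or the derivative of a major closing time. Otherwise $\dot c_S(t)$ differs from $\dot c_S(\tau_Q+)$ by at most $|\dot\tau_Q|$. In all cases,
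$$\|c\|_S\le\|c\|_Q+2760H .$$
The root has $\|c\|\le120H$, so every non-leaf block has $\|c\|_Q\le2760H^2$.

Each $P_Q^\sigma$ equals $\tau_Q$ or $\tau_Q+c_Q(\tau_Q)$, and $c_Q'(\tau_Q+)\in[-1,0]$. By (8),
$$|\dot P_Q^\sigma|\le40+2760H^2\le2800H^2 .$$

#### From the control points to the diagram

Assume instead that $\|\dot P\|_\infty\le1$.

*Step 1: major closings.* While a block is nonempty and maximal pure, (6) and (7) express its normalized length as a control coordinate minus $t$. Thus every major closing time is a control coordinate and has $|\dot a_k|\le1$. In particular, every event has $|\dot s|\le1$.

By (7), each $\gamma_c$ is a difference of two control coordinates, so $|\dot\gamma_c|\le2$. Claim 2 and induction give $\|c\|_Q\le2$ for all $Q$.

*Step 2: lengths.* Let $S$ be a child of $Q$. For $t>\tau_Q$, Claim 2 gives $|\dot g_S(t)|\le\|g\|_Q+12$. After $\tau_S$, the slope of $g_S$ lies in $[-3,0]$. On $(\tau_S,\tau_Q]$ it changes only at major closings, by Claim 1. Hence
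$$\|g\|_S\le\|g\|_Q+12+3\,\#\{k:\tau_S<a_k\le\tau_Q\}.$$
For the root, the same argument gives $\|g\|\le3\,\#\{k:a_k>\tau_{\rm root}\}$. These time intervals are disjoint along a branch of the tree. Therefore
$$\|g\|_S\le12H+6n\le18n,$$
where we used $H\le n$.

*Step 3: positions.* Put $B_j=\sup_t|\dot X_j(t)|$. By Claim 1 and (F4), the closings before which $j$ is active change $\dot X_j$ by at most $5\cdot2n$ in total. In particular, $B_0,B_{2n}\le10n$.

Let $j$ be the pivot of $Q=[u,v]$, with left child $L$. For $t>\tau_Q$, we have $\dot X_j=\dot X_u+\dot g_L$ and $|\dot g_L|\le18n$. For $t<\tau_Q$, the knot $j$ is active. So $B_j\le B_u+28n$, and induction on depth gives $B_j\le38nH$.

At an event, (8) gives $|\dot x|\le38nH+2n$. The death coordinate is $x+2ns$, so $\|\dot z\|_\infty\le42nH$. ∎

### D. Proof of Theorem 4.1

Lemmas 4.2 and 4.3 show that $\Phi$ is a bijection. Its first coordinate is the least persistence divided by $2n$, which identifies the image of $\mathcal A_n^+$.

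Every other coordinate of $Y$ is a difference of two control coordinates. So for $a,a'$ in one chamber, Lemmas 4.3 and 4.4 give
$$\|Y(a)-Y(a')\|_\infty\le5600H^2\|z(a)-z(a')\|_\infty,$$
$$\|z(a)-z(a')\|_\infty\le126nH^2\|Y(a)-Y(a')\|_\infty .$$

The images of the chambers under $z$, with all relabelings, are finitely many closed convex cones covering $(\mathbb R^2)^n$. The map $\Phi$ is linear on each of them. Label $D$ and $D'$ by an optimal matching, and cut the segment between them into finitely many pieces, each lying in one cone. Summing the first inequality over the pieces gives the left bound of the theorem.

Likewise, the images of the chambers under $Y$ cover $\mathbb R^{2n}$. Summing the second inequality along the segment from $\Phi(D)$ to $\Phi(D')$ gives the right bound. ∎

### E. Proofs for Section 5

**Proof of Theorem 5.1.** Identify the plane with $\mathbb C$, and put $z_0=(\frac14,\frac34)$ and $r=\frac1{100}$. The diagrams
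$$D_\varphi=\{z_0+re^{i(\varphi+2\pi k)/n}:k=1,\dots,n\},\qquad-\pi\le\varphi\le\pi,$$
form a closed loop, and $W(D_\varphi,D_0)\le\pi r/n$. The family
$$D_{\varphi,t}=R\big((1-t)E(D_\varphi)+tE(D_0)\big),\qquad0\le t\le1,$$
contracts this loop to $D_0$.

Suppose $\alpha\beta<n/5$. Then $W(D_{\varphi,t},D_0)<\pi r/5<r/\sqrt2$. Every $D_{\varphi,t}$ therefore has exactly $n$ points, all far from the diagonal and none equal to $z_0$. So $\prod_{z\in D_{\varphi,t}}(z-z_0)$ is a continuous homotopy in $\mathbb C\setminus\{0\}$. It joins the loop $\pm r^ne^{i\varphi}$, of winding number one, to a constant loop. This is impossible. ∎

**Proof of Corollary 5.1.** We use the argument of Cohen-Steiner et al. (2006). Among filtrations compatible with a fixed order of the simplices, the persistence pairing is constant, so each point moves by at most the change in the filtration.

The augmented PD does not depend on how ties are broken. Its off-diagonal part is the ordinary PD, and its number of deaths up to any value is the rank of $\partial_{q+1}$ on that sublevel complex.

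Subdividing the segment from $f$ to $f'$ gives $\widehat W_\infty(D(f),D(f'))\le\|f-f'\|_\infty$. Discarding diagonal points does not increase the bottleneck distance. Both assertions now follow from Theorem 4.1. ∎

**Proof of Corollary 5.2.** Write $\lambda=y-x$ and $\psi(x,y)=(\lambda x,\lambda)$. This maps the closed window onto the convex set
$$K=\{(u,\lambda):0\le u\le\lambda(1-\lambda)\}.$$
It sends the diagonal to $0$, is injective elsewhere, and is $3$-Lipschitz.

Let $\widehat D$ be $\psi(D)$ padded with zeros to $n$ points, and put $E(D)=\Phi(\widehat D)$. Take an optimal partial matching of $D$ and $D'$, with cost $\delta$. The images of the unmatched points and the padding all lie in $[0,2\delta]^2$, so they can be paired arbitrarily. Hence $\widehat W_\infty(\widehat D,\widehat{D'})\le3\delta$, which gives the first inequality.

To define $R(\xi)$, project each point of $\Phi^{-1}(\xi)$ to its Euclidean nearest point in $K$, discard zeros, and apply $\psi^{-1}$. Then $R\circ E=\mathrm{id}$. By Theorem 4.1, the projected multisets of $\xi$ and $\xi'$ can be matched within
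$$\eta=180nH^2\|\xi-\xi'\|_\infty .$$

Consider one matched pair, and let $\Lambda\le1$ be the larger of its two persistences. If one member is $0$, leaving the other unmatched costs $\Lambda/2\le\min(1,\eta)/2$. Otherwise $|\lambda-\lambda'|\le\eta$ and $\Lambda|x-x'|\le2\eta$, so the two preimages are within $3\eta/\Lambda$. We may either match them or leave both unmatched, at cost at most
$$\min(3\eta/\Lambda,\ \Lambda/2)\le\sqrt{3\eta/2}.$$
This proves the second inequality.

For the third, take $\xi'=E(D)$. Every pair without a zero member has $\Lambda\ge\theta$, so every pair costs at most $3\eta/\theta$. ∎
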